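# Priorities on One-Way Streets: The Approximation Threshold of Asymmetric k-Center on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric *priority* $k$-center problem is inapproximable, but the reduction that shows this lets the priorities lie arbitrarily far apart. We ask what happens on a street map when the highest priority is only $\ell$ times the lowest. For planar directed networks, and those of any fixed genus, the approximation threshold is exactly $\ell+1$.

For every fixed $\varepsilon>0$ we give a polynomial-time algorithm with factor $1+(1+\varepsilon)\ell$. It allows *weighted* centers and never exceeds the budget. Any constant factor below $\ell+1$ is NP-hard to achieve, even on planar networks with unit weights. The case $\ell=1$ is a $(2+\varepsilon)$-approximation for asymmetric weighted $k$-center on these networks, whereas on general digraphs the threshold is $\Theta(\log^* n)$.

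If the budget may be exceeded by a factor $1+\varepsilon$, the approximation factor on the same networks falls to $1+\varepsilon\ell$, even with *suppliers* and *outliers*.

## 1 Introduction

Suppose a town has a fixed sum to spend on ambulance stations. Some plots cost more than others, some addresses need a faster response than others, and one-way streets make the trip out differ from the trip back. The town faces a $k$-center problem that is weighted, prioritized and asymmetric. In its favor, its streets can be drawn on a map with few overpasses.

**Definition 1 (Weighted Priority $k$-Center).** *A* network *is a digraph $N$ on $n$ nodes with nonnegative arc lengths and a set $V$ of nodes called* sites. *Let $d$ be its shortest-path distance. Given weights $w:V\to\mathbb Q_{\ge0}$, priorities $p:V\to\mathbb Q_{>0}$ and a budget $W$, find $S\subseteq V$ with $w(S)\le W$ that minimizes $\max_{v\in V}p_v\,d(S,v)$. The* spread *of the instance is $\ell=\max_v p_v/\min_v p_v$.*

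Unit weights give the priority $k$-center problem, and $\ell=1$ gives the weighted $k$-center problem. In symmetric metrics these have approximation factors 2 [21] and 3 [15], respectively.

Without symmetry, plain $k$-center has an $O(\log^* n)$-approximation [18, 1]. This is best possible unless $NP\subseteq DTIME(n^{\log\log n})$ [6]. Gørtz and Wirth [13] extended the $O(\log^* n)$ guarantee to weights, and proved the priority, supplier and outlier variants inapproximable.

Their reduction for priorities contains a number that invites a question. It uses two priorities, 1 and $\ell$, and produces a gap of $\ell+1$. Is $\ell+1$ ever the right answer? Ignoring the priorities gives only $O(\ell\log^* n)$, and on general digraphs the $\log^* n$ barrier already stands at $\ell=1$. We show that $\ell+1$ is the right answer on the networks that motivate asymmetry in the first place.

**Planar Networks.** On undirected planar graphs, $k$-center remains NP-hard to approximate below 2 [20]. Following Baker [2] and Eisenstat et al. [8], Fox-Epstein et al. [11] gave a bicriteria scheme for covering such graphs by balls, which loses $1+\varepsilon$ in both weight and radius. Filtser and Le [10] made it faster. Browne and Chang [3] keep the radius exact and lose a constant factor in weight.

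These results are for symmetric distances, and none of them gives a guarantee on the radius when the budget is exact. For planar digraphs, we know of no published approximation factor for Definition 1 beyond those for general digraphs.

### Results and Organization

Table 1 places our results beside the earlier ones. All our algorithms are deterministic.

**Table 1.** Approximation factors. The last column is for any fixed genus, and its lower bounds hold for planar networks unless $P=NP$. †Factor $1+\varepsilon$ is possible with budget $(1+\varepsilon)W$.

| Problem | Symmetric | Asymmetric | Asymmetric, fixed genus (here) |
|---|---|---|---|
| $k$-center | 2 [15] | $O(\log^* k)$ [1] | **$2+\varepsilon$**, none below 2 |
| weighted | 3 [15] | $O(\log^* n)$ [13] | **$2+\varepsilon$**, none below 2 |
| priority, spread $\ell$ | 2 [21] | $O(\ell\log^* n)$ | **$1+(1+\varepsilon)\ell$**, also with weights; none below **$\ell+1$** |
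| $k$-supplier | 3 [15] | inapproximable [13] | inapproximable† |
| outliers and forbidden centers | 3 [5] | inapproximable [13] | inapproximable† |

Section 2 fixes notation, and Section 3 recalls the tools we need, chiefly Thorup's layering of a digraph [22].

Section 4 shows how to cover a strip of boundedly many layers with no loss in weight and a small loss in radius. Direction is the obstacle here. A route that crosses a one-way separator cannot detour to a nearby portal and come back, so the undirected methods do not apply.

Section 5 joins the strips without exceeding the budget and proves the main result, Theorem 1. Section 6 gives the bicriteria algorithm, and Section 7 the lower bounds. We leave open the $p$-neighbor variant and networks that exclude an arbitrary fixed minor.

## 2 Definitions

The *genus* of a network is the Euler genus of its underlying undirected graph. We fix a bound $g$ on it, and hidden constants may depend on $g$. Running times omit a factor polynomial in the input size. We assume that $1/\varepsilon$ is an integer, that $w$ and $W$ are integral, and that the lowest priority is 1.

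If the optimum is infinite, any set within the budget is optimal. Otherwise the optimum is one of the values $p_vd(u,v)$, so we try each such value $R$ and keep the best solution found. In place of $R=0$ we use a positive value so small that $(1+(1+\varepsilon)\ell)R$ is less than every positive $p_vd(u,v)$. Our guarantees then force a solution of value 0. Having guessed $R$, we scale the lengths so that $R=1$.

**Definition 2 (Service).** *The* radius *of a site $v$ is $r_v=1/p_v\le1$. For $X\subseteq V$ let*

$$\Gamma(X)=\{v\in V: d(X,v)\le r_v\},\qquad \Gamma_\varepsilon(X)=\{v\in V: d(X,v)\le r_v+\varepsilon\}.$$

*We say that $X$* serves *the sites in $\Gamma(X)$ and* nearly serves *those in $\Gamma_\varepsilon(X)$.*

Delete all arcs longer than 1. This leaves $\Gamma$ unchanged, and upper bounds on distances carry over to the original network. Then add a node $o$, not a site, with an arc of length 1 to one node of each weak component. No distance between sites changes and the genus does not increase. So from now on $N$ is weakly connected, and $o$ cannot be reached from any site.

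**Definition 3 (Short Paths and Root Paths).** *A* short path *is a directed path of length at most 1. In a rooted undirected tree, a* root path *is the path from some node to the root.*

## 3 Planar Digraph Review

The first lemma is due to Thorup [22]. We include the proof to fix the form we need.

**Lemma 1 (Layers).** *In polynomial time we can partition the nodes into layers $L_0=\{o\},L_1,L_2,\dots$ and find a spanning tree $T$ of the underlying graph, rooted at $o$, such that:*

*(a) if $d(x,y)\le1$, the layer numbers of $x$ and $y$ differ by at most 2;*

*(b) the nodes of any root path that lie in any one layer form a short path, if there are any.*

*Proof.* Write $L_{<i}$ for the union of the earlier layers. For odd $i$, let $L_i$ consist of the remaining nodes $x$ with $d(L_{<i},x)\le1$. For even $i$, use $d(x,L_{<i})\le1$ instead. Attach $L_i$ to $L_{<i}$ by a shortest-path forest in the corresponding direction.

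The network is weakly connected and every arc is short, so every node is placed within $2n$ rounds. One of any two consecutive rounds is odd and the other even, which gives (a). Along a root path the layer number never increases, which gives (b). □

The next lemma adapts the portal selection of [22] from one source to a set of sources.

**Lemma 2 (Representatives).** *Let $X\subseteq V$, and let $P$ be a set of nodes within distance 1 of $X$ that lie on $m$ short paths. For each $z\in P$ fix a center $c(z)\in X$ nearest to $z$. There is a set $X'\subseteq\{c(z):z\in P\}$ of size at most $m(2/\varepsilon+1)$ such that $d(X',z)\le d(X,z)+\varepsilon$ for all $z\in P$.*

*Proof.* It suffices to treat one path. Let $t(z)$ be the length of the path up to $z$, and put $\phi(z)=d(X,z)-t(z)\in[-1,1]$. Group the nodes of $P$ by $\lfloor\phi(z)/\varepsilon\rfloor$. For the earliest node $y$ of each group, put $c(y)$ in $X'$. Every $z$ in that group satisfies

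$$d(c(y),z)\le d(X,y)+t(z)-t(y)=\phi(y)+t(z)\le d(X,z)+\varepsilon.\qquad\square$$

We also use two standard topological facts.

*Cutting a surface.* Given the tree $T$, we can find in polynomial time a set $J\ni o$, the union of at most $\max(1,2g)$ root paths, whose contraction leaves a planar graph. Indeed, embed the graph [17]. The tree-cotree decomposition [9] gives at most $g$ edges which, with the root paths of their ends, cut the surface into a disc. Collapsing the boundary of that disc gives a sphere.

*Sperner's lemma,* in the form used in [7]. Take a cycle in a plane triangulation and cut it into three nonempty node-disjoint paths $P_1,P_2,P_3$. Give $P_i$ color $i$, and color the nodes inside the cycle arbitrarily with these colors. Then some face inside the cycle has all three colors.

## 4 Covering a Strip

Lemma 2 suggests a dynamic program that remembers a few representatives for each separator. The danger is that a representative of one separator may have to be remembered across many others. Replacing it each time would lose $\varepsilon$ again and again.

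We avoid this by fitting the separators to the solution. Once a separator has its representatives, we set aside everything downstream of it, so later representatives never have to cross it. The recursion follows the tripod decompositions of Pilipczuk and Siebertz [19] and Dujmović et al. [7]. Dynamic programming over separators that depend on the unknown solution is in the spirit of Marx and Pilipczuk [16].

Throughout this section, $F\subseteq V$ is a set of candidate centers and $b:V\to\mathbb Q_{\ge0}\cup\{\infty\}$ assigns a penalty to each site. We begin in the plane.

**Definition 4 (Flat Instance).** *A* flat instance *with parameter $m$ is a network with $F$ and $b$ as above, together with:*

- *a plane triangulation $G$ that contains the underlying graph, and whose three outer nodes are not in the network;*
- *a spanning tree $T$ of $G$, rooted at an outer node, such that on every root path the nodes within distance 1 of $F$ lie on at most $m$ short paths.*

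For each $c\in F$ fix a shortest-path tree $T_c$ out of $c$. An undirected path is *elementary* if it lies in $T$ or in some $T_c$. A *ring* is a cycle of $G$ whose node sequence can be cut into at most 15 elementary paths. There are $O(n^3)$ elementary paths, and hence polynomially many rings. Write $I(C)$ for the set of nodes strictly inside a cycle $C$, and let $K=3m(2/\varepsilon+1)$.

**Definition 5 (Plan).** *A* state *is a pair $(C,Z)$, where $C$ is a ring and $Z\subseteq F$ has size at most $3K$. A* plan *for $(C,Z)$ opens a set $Z'\subseteq F$ of size at most $K$, and has at most three subplans. These are plans for states $(C_i,Z_i)$ such that $C_i$ encloses fewer faces than $C$ and $Z_i\subseteq Z\cup Z'$.*

*The* weight *of the plan is $w(Z')$ plus the weights of its subplans. Its* penalty *is the sum of the penalties of its subplans and of the sites in $I(C)\setminus\bigcup_iI(C_i)$ that are not in $\Gamma_\varepsilon(Z\cup Z')$. A* full plan *is a plan for the outer triangle with $Z=\emptyset$.*

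**Lemma 3 (From Plans to Centers).** *Let $Y$ be the set of all centers opened in a full plan, including its subplans at every depth. Then $w(Y)$ is at most the plan's weight, and $b(V\setminus\Gamma_\varepsilon(Y))$ is at most its penalty.*

*In time $n^{O(m/\varepsilon)}$ we can find a full plan of minimum weight plus penalty. If $b$ is 0/1-valued, we can also find, for each integer $t$, a lightest full plan of penalty at most $t$, if there is one.*

*Proof.* The weight bound is immediate. Consider any plan for $(C,Z)$, with opened centers $Y$. A site of $I(C)$ outside $\Gamma_\varepsilon(Y\cup Z)$ is either charged at the top level or lies in some $I(C_i)$. In the latter case it is charged in that subplan by induction, since $Z_i\subseteq Z\cup Y$. This gives the penalty bound.

There are $n^{O(K)}$ states, each with $n^{O(K)}$ choices of $Z'$ and of substates. We optimize over the states in order of the number of faces enclosed. For the last claim, index the table by the penalty as well. □

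The converse is the key to the section.

**Lemma 4 (From Centers to Plans).** *For every $X\subseteq F$ there is a full plan of weight at most $w(X)$ and penalty at most $b(V\setminus\Gamma(X))$.*

*Proof.* Call a node $z$ *live* if $d(X,z)\le1$. Its *owner* is the center of $X$ nearest to $z$, with ties broken by a fixed order on $X$. If $c$ owns $z$, then by the triangle inequality $c$ owns every node on the path from $c$ to $z$ in $T_c$. So the live nodes form a forest $\Phi$ whose trees are subtrees of the $T_c$, each rooted at its owner. *Ancestor* always refers to $\Phi$, and a node is its own ancestor.

We gradually form disjoint sets of nodes, called *parts*. A node in no part is *free*. Each part $S$ has:

- a *skeleton* $\Sigma_S\subseteq S$;
- a set $X_S\subseteq X\cap S$ of at most $K$ centers;
- a subgraph $H_S$ of $G$ on $S$;
- for each node of $S\setminus\Sigma_S$, a *pointer* along an edge of $H_S$, such that following pointers leads to $\Sigma_S$.

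We maintain three properties:

1. Every path in $H_S$ can be cut into at most five elementary paths.
2. Every live $z\in S$ has $d(X_S,z)\le d(X,z)+\varepsilon$.
3. All ancestors of a free live node are free.

Initially the three outer nodes are singleton parts. Each is its own skeleton and has no centers.

*Forming a part.* Suppose we are given at most three disjoint *legs*. These are paths of free nodes that run upward in $T$ and whose lowest nodes are pairwise adjacent in $G$. Let $\Sigma_S$ be their union. Its live nodes lie on at most $3m$ short paths. Lemma 2 therefore gives a set $X_S$ of at most $K$ representatives, each the owner of a node of $\Sigma_S$. By property 3, these centers are free.

Let $S$ consist of $\Sigma_S$ and all free nodes with an ancestor in $\Sigma_S\cup X_S$. Then $X_S\subseteq S$, and property 3 persists. If $z\in S$ has an ancestor $y\in\Sigma_S$, then

$$d(X_S,z)\le d(X,y)+\varepsilon+d(y,z)=d(X,z)+\varepsilon .$$

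Any other live node of $S$ has its owner in $X_S$. This proves property 2.

Every node of $S\setminus\Sigma_S$ is joined to $\Sigma_S$ by a path of $\Phi$ inside $S$. The path either climbs to an ancestor in $\Sigma_S$, or climbs to the owner and descends to a node of $\Sigma_S$ with the same owner. Define the pointers by a breadth-first search from $\Sigma_S$ in $\Phi[S]$. Let $H_S$ consist of the legs, the edges between their lowest nodes, and the pointer edges.

Each tree of pointers lies in a single $T_c$ and has just one node in the skeleton. A path in $H_S$ therefore consists of at most two pieces in pointer trees and at most one piece in each leg. This proves property 1.

*Dividing a cycle.* Call a cycle $C$ *good* if $I(C)$ contains no skeleton node, and $C$ can be cut into three nonempty paths $P_1,P_2,P_3$, with $P_i$ a path of $H_{S_i}$ for some part $S_i$. The $S_i$ need not be distinct. By property 1, a good cycle is a ring. Put $Z(C)=X_{S_1}\cup X_{S_2}\cup X_{S_3}$. The outer triangle is good, and its set $Z(C)$ is empty.

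Let $C$ be good. From each node of $I(C)$, walk until reaching $C$: from a free node go to its parent in $T$, and from any other node follow its pointer. The walk does reach $C$, because the root of $T$ is not free and pointers lead to a skeleton node, which is not in $I(C)$. Give a node color $i$ if its walk ends on $P_i$. Nodes of $C$ have trivial walks.

Sperner's lemma gives a face $v_1v_2v_3$ inside $C$ with $v_i$ of color $i$. Let $Q_i$ be the walk from $v_i$, ending at $y_i\in P_i$. The $Q_i$ are monochromatic, and hence disjoint. Pointers never leave a part, so $Q_i$ consists of a possibly empty leg of free nodes followed by a path of $H_{S_i}$. If any leg is nonempty, form a new part $S$ from the nonempty legs. Otherwise read $S$ and $X_S$ as empty.

Apart from the face $v_1v_2v_3$, that face's edges and the paths $Q_i$ divide the inside of $C$ into at most three regions. With indices taken modulo 3, the boundary $C_i$ of the $i$th region runs:

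- from $v_i$ along $Q_i$ to $y_i$;
- along $P_i$ and then $P_{i+1}$ to $y_{i+1}$;
- back along $Q_{i+1}$ to $v_{i+1}$, and across the edge $v_{i+1}v_i$.

The region is absent if this route is merely one edge of $C$ traversed twice.

Otherwise $C_i$ consists of a path of $H_{S_i}$, a path of $H_{S_{i+1}}$, and a path of $H_S$ formed by the two legs. If both legs are empty, split one of the other two paths to obtain three. The new skeleton lies on the paths $Q_1,Q_2,Q_3$, so it avoids $I(C_i)$. Hence $C_i$ is good, it encloses fewer faces than $C$, and $Z(C_i)\subseteq Z(C)\cup X_S$.

*The plan.* Start from the outer triangle and divide cycles one at a time until none is left. The cycles awaiting division have disjoint interiors, and each new skeleton lies inside the cycle being divided. So the waiting cycles stay good.

The plan for $(C,Z(C))$ opens $X_S$ and has subplans for the states $(C_i,Z(C_i))$. The sets $X_S$ lie in disjoint parts, so the total weight is at most $w(X)$.

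A site of $I(C)\setminus\bigcup_iI(C_i)$ lies on some $Q_i$, and so belongs to $S$, $S_1$, $S_2$ or $S_3$. If $X$ serves it, then it is live, and property 2 shows that $Z(C)\cup X_S$ nearly serves it. Thus only sites outside $\Gamma(X)$ are charged. Each is charged at most once, since the $I(C_i)$ are disjoint subsets of $I(C)$. □

We now return to the layered network of Lemma 1.

**Lemma 5 (Cover of a Strip).** *Suppose the nodes within distance 1 of $F$ occupy at most $m$ layers. In time $n^{O(m/\varepsilon)}$ we can find $Y\subseteq F$ such that*

$$w(Y)+b(V\setminus\Gamma_\varepsilon(Y))\le w(X)+b(V\setminus\Gamma(X))\qquad\text{for all }X\subseteq F.$$

*Suppose further that $b$ is 0/1-valued and that some $X\subseteq F$ has $b(V\setminus\Gamma(X))\le t$. Then in the same time we can find $Y\subseteq F$, no heavier than any such $X$, with $b(V\setminus\Gamma_\varepsilon(Y))\le t$.*

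*Proof.* Fix a best $X$, and let $J$ be the set of Section 3 whose contraction is planar. By Lemmas 1 and 2, some $X_0\subseteq X$ of size $O(m/\varepsilon)$ has $d(X_0,z)\le d(X,z)+\varepsilon$ for all $z\in J$ with $d(X,z)\le1$. We guess $X_0$ by trying all possibilities.

Suppose $X$ serves $v$ but $X_0$ does not nearly serve it. Then a shortest path from $X$ to $v$ avoids $J$ and does not start in $X_0$. So $X\setminus(J\cup X_0)$ serves $v$ in the network $N-J$.

Open $X_0$ and cancel the penalties of $\Gamma_\varepsilon(X_0)$. Pay the remaining penalties in $J$, which $X$ also pays. What is left is an instance on $N-J$ with candidates $F\setminus(J\cup X_0)$.

To make it flat, contract $J$ to a single node in both the underlying graph and $T$, discarding loops and parallel edges. Embed the result with that node on the outer face. Give it two new children that form an enclosing triangle with it, and triangulate. The condition on root paths follows from Lemma 1(b). Lemmas 3 and 4 now give both claims. □

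## 5 Asymmetric Weighted Priority k-Center

Covering the strips independently would pay twice for centers near their borders, and we have no spare budget. Instead we first buy a set $Y$ that covers every third strip, and then cover the gaps.

To pay for $Y$, we use the fact that optimal centers are themselves sites. If $Y$ nearly serves an optimal center $u$, then it reaches all of $u$'s clients with an extra delay of at most $1+\varepsilon$, and $u$ is no longer needed. This is the center-capturing idea of [18, 13]. We need a set $Y$ that captures its own weight in optimal centers, although we do not know where they are.

Throughout this section, $U$ is an unknown set that serves $V$ and has $w(U)\le W$.

For each integer $j$, the *block* $B_j$ is the set of sites in layers $4j,\dots,4j+3$. The *home* of a site $c$ in layer $i$ is $h(c)=\lfloor(i-2)/4\rfloor$. By Lemma 1(a), all nodes within distance 1 of $c$ lie in the eight layers of blocks $h(c)$ and $h(c)+1$. Let

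$$F_j=\{c\in V:h(c)\in\{j-1,j\}\}.$$

Only sites of $F_j$ can serve sites of $B_j$, and every site belongs to exactly two of the sets $F_j$.

**Definition 6 (Wall).** *A set $Y\subseteq V$ is a* wall *if, for some $s\in\{0,1,2\}$, it nearly serves every block $B_j$ with $j\equiv s\pmod3$.*

**Lemma 6 (Cheap Wall).** *Given prices $q:V\to\mathbb Q_{\ge0}$, we can find in time $n^{O(1/\varepsilon)}$ a wall $Y$ with*

$$3w(Y)-3q(\Gamma_\varepsilon(Y))+2q(V)\le2W.\tag{1}$$

*Proof.* For each $j$, apply Lemma 5 with candidates $F_j$ and $m=12$. Use penalty $\infty$ on $B_j$, penalty $q$ on $B_{j-1}\cup B_{j+1}$, and penalty 0 elsewhere.

Let $D_j=B_{j-1}\cup B_j\cup B_{j+1}$. The set $U_j=U\cap F_j$ serves $B_j$ and serves nothing outside $D_j$. So the resulting set $Y_j$ nearly serves $B_j$ and satisfies

$$w(Y_j)-q\bigl(D_j\cap\Gamma_\varepsilon(Y_j)\bigr)\le w(U_j)-q(\Gamma(U_j)).\tag{2}$$

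Each center of $U$ lies in exactly two of the sets $U_j$, so each site is served by at least two of them. The right-hand sides of (2) therefore sum to at most $2W-2q(V)$.

For $s=0,1,2$, let $Y^s$ be the union of the $Y_j$ with $j\equiv s\pmod3$. This is a wall. The corresponding sets $D_j$ are disjoint, so $w(Y^s)-q(\Gamma_\varepsilon(Y^s))$ is at most the sum of the corresponding left-hand sides of (2). The best of the three walls satisfies (1). □

We would like to set the prices to $w$ on $U$ and to 0 elsewhere. The ellipsoid method lets us prepare for all prices at once. Chakrabarty and Negahbani [4] use it in a related way for symmetric center problems.

**Lemma 7 (A Wall That Pays for Itself).** *In time $n^{O(1/\varepsilon)}$ we can list polynomially many walls, one of which satisfies*

$$w(Y)+w\bigl(U\setminus\Gamma_\varepsilon(Y)\bigr)\le W.$$

*Proof.* Consider the following system in the variables $q\ge0$:

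$$3w(Y)-3q(\Gamma_\varepsilon(Y))+2q(V)\ge2W+1\qquad\text{for every wall }Y.\tag{3}$$

Its inequalities have polynomial encoding length. For every $q\ge0$, Lemma 6 finds one that is violated. With this separation oracle, the ellipsoid method [14] declares the system infeasible after polynomially many calls. List the walls that the oracle returned. The same run is valid for the subsystem given by the listed walls, so that subsystem is infeasible too.

In particular, the vector $q$ that equals $w$ on $U$ and 0 elsewhere violates (3) for some listed $Y$. All terms are integers, so

$$3w(Y)-3w(U\cap\Gamma_\varepsilon(Y))+2w(U)\le2W.$$

Adding $w(U)\le W$ and dividing by 3 gives the claim. □

**Lemma 8 (Completing a Wall).** *Given a wall $Y$, we can find in time $n^{O(1/\varepsilon)}$ a set $Y'$ with $w(Y')\le w(U\setminus\Gamma_\varepsilon(Y))$ such that*

$$d(Y\cup Y',v)\le r_v+1+\varepsilon\qquad\text{for all }v\in V.$$

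*Proof.* Call $v$ *active* if $d(Y,v)>r_v+1+\varepsilon$. If a center $u\in\Gamma_\varepsilon(Y)$ serves $v$, then $d(Y,v)\le r_u+\varepsilon+r_v$, so $v$ is not active. Hence $U'=U\setminus\Gamma_\varepsilon(Y)$ serves all active sites.

Let $s$ be the residue for which $Y$ is a wall. No active site lies in a block $B_j$ with $j\equiv s\pmod 3$. For each such $j$, apply Lemma 5 with candidates $F_{j+1}\cup F_{j+2}$ and $m=16$. Use penalty $\infty$ on the active sites of $B_{j+1}\cup B_{j+2}$, and 0 elsewhere.

The result nearly serves those sites and weighs at most $w(U'\cap(F_{j+1}\cup F_{j+2}))$. The candidates have homes $j$, $j+1$ and $j+2$, so the candidate sets are disjoint for different $j\equiv s$. Let $Y'$ be the union of the results. □

**Theorem 1 (Approximation of Weighted Priority $k$-Center).** *On networks of fixed genus, the asymmetric weighted priority $k$-center problem with spread $\ell$ can be approximated within factor $1+(1+\varepsilon)\ell$, without exceeding the budget, in time $n^{O(1/\varepsilon)}$. The running time is polynomial in the input size for fixed $\varepsilon$, whatever the value of $\ell$.*

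*Proof.* For each guess $R$, compute the list of Lemma 7 and complete every wall in it by Lemma 8. Keep the completions of weight at most $W$. If the oracle ever fails to meet (1), then $U$ does not exist, and we discard the guess.

For the correct guess, some completion $S$ has weight at most $W$. Every site $v$ then satisfies

$$p_v\,d(S,v)\le p_v(r_v+1+\varepsilon)\le1+(1+\varepsilon)\ell.\qquad\square$$

With equal priorities, this is a $(2+\varepsilon)$-approximation for the asymmetric $k$-center and weighted $k$-center problems on these networks.

## 6 Suppliers, Outliers and a Larger Budget

Section 5 relied on every possible center being a site that must be served. This fails when there are suppliers or outliers. With a slightly larger budget, however, Lemma 5 and Baker's shifting technique [2] are enough.

**Definition 7 (Suppliers and Outliers).** *In addition to the data of Definition 1, we are given a set of suppliers, a set of customers and an integer $z$. Only suppliers may be centers, and only customers have priorities. The objective is the maximum of $p_vd(S,v)$ over all but $z$ customers of our choice.*

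**Theorem 2 (Bicriteria Approximation).** *On networks of fixed genus, we can find in time $n^{O(1/\varepsilon^2)}$ a set of suppliers of weight at most $(1+\varepsilon)W$ whose objective value, with at most $z$ outliers, is at most $1+\varepsilon\ell$ times the optimum for budget $W$.*

*Proof.* Guess and scale as before, giving non-customers radius 1. Let $U$ be optimal. For a shift $s\in\{0,\dots,1/\varepsilon-1\}$, divide the blocks into groups of $1/\varepsilon$ consecutive blocks, each starting at an index congruent to $s$ modulo $1/\varepsilon$. The candidates of a group are the suppliers in the sets $F_j$ of its blocks.

A supplier $c$ is a candidate for two groups if $h(c)\equiv s-1\pmod{1/\varepsilon}$, and for one group otherwise. So for some $s$, the weights of the restrictions of $U$ to the groups sum to at most $(1+\varepsilon)W$. Each restriction serves every customer of its group that $U$ serves.

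For each group and each $t\le z$, apply the second part of Lemma 5 with $m=O(1/\varepsilon)$ and unit penalties on the customers of the group. A dynamic program over the groups then picks one solution per group, with the values of $t$ summing to at most $z$ and with minimum total weight. For the right shift, this weight is at most $(1+\varepsilon)W$. Finally, a nearly served customer has $p_vd(S,v)\le1+\varepsilon\ell$. □

## 7 Inapproximability Results

We show that the reductions of Gørtz and Wirth [13] can be made planar with no loss in the gap. We start from Vertex Cover on planar graphs, which is NP-complete [12]. Let $(H,k)$ be an instance with no isolated vertices and with $k\le|V(H)|$. In both constructions, every node is a site of unit weight and $W=k$.

**Theorem 3 (Priorities).** *Fix a rational $\ell\ge1$ and $\delta>0$. Unless $P=NP$, the asymmetric priority $k$-center problem on planar networks with priorities in $\{1,\ell\}$ cannot be approximated within a factor of $\ell+1-\delta$.*

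*Proof.* Replace each edge $e=uv$ of $H$ by two opposite arcs of length $\ell$. Beside them, add a site $x_e$ with arcs of length 1 from $u$ and from $v$. The network is planar. Give the vertices of $H$ priority 1 and the sites $x_e$ priority $\ell$.

A vertex cover is within distance 1 of every $x_e$. It is also within distance $\ell$ of every vertex of $H$, since none is isolated. Its objective value is therefore at most $\ell$.

Conversely, a solution of value less than $\ell(\ell+1)$ is at distance less than $\ell+1$ from each $x_e$. It must then contain $x_e$ or an end of $e$. Replacing each chosen $x_e$ by an end of $e$ gives a vertex cover of size at most $k$. □

Theorems 1 and 3 together show that the threshold is $\ell+1$ for every fixed rational $\ell\ge1$. The last result shows that the extra budget in Theorem 2 cannot be avoided.

**Theorem 4 (Suppliers and Outliers).** *On planar networks, it is NP-hard to decide whether the asymmetric $k$-supplier problem has a solution of finite radius. The same holds for the asymmetric $k$-center problem with outliers.*

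*Proof.* Use the network of Theorem 3 without the arcs of length $\ell$, and make all priorities equal. With suppliers $V(H)$ and customers $x_e$, the solutions of finite radius are exactly the vertex covers of size at most $k$.

For outliers, allow any site to be a center and require that $|E(H)|+k$ sites be covered. A vertex of $H$ is covered only if it is a center. So the requirement is met exactly when all $k$ centers lie in $H$ and reach every $x_e$. □
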